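# Bounding Contribution in One Round: The Communication Cost of Federated Frequency Estimation under User-level Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of removing the threshold-estimation round from federated frequency estimation under user-level distributed differential privacy. Each of $n$ users holds at most $B$ items from a domain of size $d$, and the server sees a single secure sum. The error must scale with the largest contribution actually present, rather than with $B$. For every privacy parameter $\epsilon\le1$, we give a one-round protocol with $O(d\log B\log\log(nB)+d\log n)$ bits per user. Its error is within a factor $O(1+\log(nB)/\sqrt d)$ of the optimized bias-variance bound for clipping.

We then show that the double logarithm is necessary at high privacy. Suppose that $\epsilon\to0$ and $n\ge\epsilon^{-5}$, and that $d$, $\log(nB)$ and the approximation factor are polylogarithmic in $1/\epsilon$. Then every one-round protocol needs $\Omega(d\log B\log\log(1/\epsilon)+d\log n)$ bits, which our protocol matches. In this regime, a private approximate sum can cost asymptotically more than the exact non-private sum.

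## 1 INTRODUCTION

In federated frequency estimation (FFE), a server estimates the total histogram of items held by many users. Secure summation (SecSum) [5] shows the server only the sum of the users' messages, and noise added by the users makes that sum differentially private (DP). Under user-level DP, the noise must cover a user's entire contribution. The public bound $B$ on this contribution is usually loose, so contributions are clipped at a data-dependent threshold.

The two-phase protocol TFFE of [1] spends one SecSum round on estimating the threshold and a second on the clipped histograms. As [1] points out, reaching the same devices twice can be impractical. The first phase uses little of the privacy budget, so one may hope to merge the two phases at little cost. This paper determines how far that can be done.

**Contributions.**

- We introduce **OFFE**, a one-round protocol based on a cascade of randomized roundings. It uses $O(d\log B\log\log(nB)+d\log n)$ bits. When $d\ge\log^2(nB)$, it attains the optimized clipping bound up to a constant (Theorem 1).
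- We show that, given enough users, a one-round protocol that adapts to the contribution size needs $\Omega(d\log B)$ bits, even without privacy (Theorem 2).
- Our main result is that privacy multiplies this cost by $\Omega(\log\log(1/\epsilon))$ in the regime stated in the abstract (Theorem 3). The bound allows any finite abelian group, public randomness, user-specific randomized encoders and any decoder. Protocols that only add noise to a common deterministic encoding lose the much larger factor $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$.

| Protocol class | Bits per user |
|---|---|
| One round, exact, no privacy | $O(d\log(nB))$ |
| Two rounds, private | $O((d+\log B)\log n)$ |
| One round, private, one register per scale (after [11]) | $O(d\log B\log n)$ |
| One round, private, additive noise (this paper) | $\Omega(d\log B\log(1/\epsilon)/\log\log(1/\epsilon))$ |
| **One round, private (this paper)** | $\Theta(d\log B\log\log(1/\epsilon)+d\log n)$ |

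Table 1: Cost of adaptive FFE in the regime of Corollary 1.

Section 2 sets up the problem, Section 3 gives the protocol, and Section 4 gives the lower bounds. Proofs are in the Appendix.

**Notations.** We write $x[c]$ for coordinate $c$ of $\mathbf x$, $\mathbf e_c$ for a standard basis vector, and TV for total variation distance. The logarithm $\log$ has base 2.

### 1.1 Related work

**Bounding user contribution.** The quantile rule for clipping goes back to Amin et al. [2] and Huang et al. [14], with refinements in [15, 16]. It is adapted to SecSum in [1].

The closest work to ours is by Dong et al. [11]. They remove the threshold round in the shuffle model by running a separate private sum for each dyadic scale. Empty scales cost almost nothing in that model. Under SecSum, every user pays for every register, and one overflow-free register per scale and coordinate takes $O(d\log B\log n)$ bits. We keep their partition into scales and reduce the cost per scale and coordinate to $O(\log\log(nB))$.

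**Communication under secure aggregation.** Chen et al. [7, 8] characterize the cost of mean and frequency estimation when the contribution size is known. Their lower bounds count the information in the answer, and they decrease as privacy becomes stronger. Such counting cannot give more than $O(d\log(nB))$ bits here, since that many bits describe the exact answer. Theorem 3 goes beyond this barrier.

**Techniques.** Telescoping approximations are familiar from multilevel Monte Carlo [12], and nested digits are used with SecSum in [3]. That randomized compression can amplify privacy is shown in [9]. Theorem 2 adapts the augmented-indexing argument of [10]. Fourier analysis is used to extract linear structure from many-player protocols in [13], and the lattice associated with a set of characters is a standard tool for Bohr sets [18].

## 2 PROBLEM SETUP AND PRELIMINARIES

**Problem setup.** Let $n\ge4$, $B\ge2$ and $0<\epsilon\le1$. User $i$ holds $\mathbf x_i\in\mathbb Z_{\ge0}^d$ with $\|\mathbf x_i\|_1\le B$. The server estimates $\mathbf S=\sum_i\mathbf x_i$. Dividing by $n$ gives the frequencies.

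**SecSum.** A *one-round protocol* fixes a finite abelian group $G$. User $i$ computes a message $\mathcal A_i(\mathbf x_i)\in G$ using public randomness $\omega$ and independent private coins. The server's view is $\omega$ together with the aggregate $\sum_i\mathcal A_i(\mathbf x_i)$. From this view it computes $\hat{\mathbf S}$. The cost is $b=\log|G|$ bits per user. As in [1], SecSum is a black box and all users follow the protocol.

We call a protocol *additive* if $\mathcal A_i(\mathbf x)=\mathrm{enc}(\mathbf x)+N_i$, where the common map $\mathrm{enc}$ is determined by $\omega$ and $N_i$ does not depend on the data.

**Definition 1 (Privacy).** A protocol is *$\epsilon$-private* if, for all $\lambda>1$ and all datasets differing in one user, the order-$\lambda$ Rényi divergence between the server's views is at most $\lambda\epsilon^2/2$. It is *weakly $\epsilon$-private* if these views are within TV distance $\epsilon$.

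Our protocol is $\epsilon$-private. Our main lower bound needs only weak privacy, which follows from $\epsilon$-privacy by Pinsker's inequality, and also from $(\epsilon/2,\epsilon/2)$-DP.

**Utility.** Put $k=\lceil\sqrt d/\epsilon\rceil$. The optimized bias-variance bound for clipping [14] is, up to a constant,

$$\mathrm{OPT}=\min_{C\ge1}\Big\{\sum_i\max(0,\|\mathbf x_i\|_2-C)+kC\Big\}.$$

Theorem 1 of [1] has this form, with further polynomial factors in $d$. Our lower bounds apply to a weaker requirement.

**Definition 2 (Adaptivity).** For $\alpha\ge1$, a protocol is *$\alpha$-adaptive* if on every dataset

$$\mathbb E\|\hat{\mathbf S}-\mathbf S\|_2\le\frac{\alpha}{\epsilon}\max\big(1,\max_i\|\mathbf x_i\|_2\big).$$

Error at most $c\cdot\mathrm{OPT}$ implies $2c\sqrt d$-adaptivity.

## 3 OUR METHOD

Each user splits her vector into digits of increasing precision, and each digit goes into a noisy register. Only the total of all registers is sent with a large modulus. The individual registers use small moduli. These suffice for the server to read, and subtract, the registers that contain little besides noise.

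### 3.1 Data projection

Following [1], we first spread each vector over its coordinates.

**Lemma 1 (Kashin's representation [17], rescaled).** There is an absolute constant $K$ with the following property. For every $d$ and $D=2d$, some $F\in\mathbb R^{d\times D}$ with $\|F\|_{\rm op}\le K/\sqrt D$ represents every $\mathbf x\in\mathbb R^d$ as $F\mathbf y$ with $\|\mathbf y\|_\infty\le\|\mathbf x\|_2$.

Fix one such $\mathbf y$ for each $\mathbf x$. A user's *scale* is the least integer $T\ge0$ with $\|\mathbf x\|_2\le2^T$.

### 3.2 Cascaded rounding

If $k>n$, the output $\mathbf 0$ has error at most OPT, so assume $k\le n$. Let

$$w=256k,\qquad h=\lceil\log\log n\rceil,\qquad \eta=\ln(nB).$$

We place a binary forest over the scales. A node $v=(j,a)$ has a height $j\in\{0,\dots,h\}$ and a left end $a\in[0,\lceil\log B\rceil]$ divisible by $2^j$. It covers the scales in $[a,a+2^j)$. Its noise level and grid step are

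$$\sigma_v=w2^{a-j},\qquad g_v=w2^{a-8\cdot2^j}.$$

Every $g_v$ is a multiple of $g_*=w2^{-8\cdot 2^h}$. For a large absolute constant $C_1$, set

$$\rho_v=C_1(\sqrt D+\eta)\sigma_v,\qquad q_v=2\lceil C_1\eta\sigma_v/g_v\rceil+1,\qquad q_*=2\lceil(nB)^{C_1}\rceil+1.$$

A discrete Laplace variable of scale $s$ has mass proportional to $e^{-|t|/s}$ at $t\in\mathbb Z$. Each coordinate of the noise $\mathbf Z_v$ is $g_v$ times a sum of *two* discrete Laplace variables of scale $\sigma_v/g_v$. All these variables are independent. The noise splits into $n$ independent shares, each a scaled difference of negative binomial variables [4].

---
**Algorithm 1** User protocol for OFFE

1. Compute $\mathbf y$ and $T$. Let $v_j$ be the node of height $j$ covering $T$.
2. Independently for each $j$ and each coordinate, round $\mathbf y$ without bias to a neighboring point of $g_{v_j}\mathbb Z$. Call the result $\mathbf y^{(j)}$.
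3. Form the digits $\mathbf z_0=\mathbf y^{(0)}$ and $\mathbf z_j=\mathbf y^{(j)}-\mathbf y^{(j-1)}$ for $1\le j\le h$.
4. For every node $v$, let $\mathbf u_v$ be the user's share of $\mathbf Z_v$, plus $\mathbf z_j$ if $v=v_j$.
5. **Return** $\mathbf u_v/g_v \bmod q_v$ for every $v$, and $\sum_v\mathbf u_v/g_*\bmod q_*$.

---

Let $\mathbf R_v$ denote the sum of all users' $\mathbf u_v$, before modular reduction.

---
**Algorithm 2** Server protocol for OFFE

1. For every $v$, read the centered residue $\tilde{\mathbf R}_v$ of $\mathbf R_v$ modulo $q_vg_v$.
2. Read the centered residue $\tilde{\mathbf R}_*$ of $\sum_v\mathbf R_v$ modulo $q_*g_*$.
3. Set $\hat{\mathbf y}=\tilde{\mathbf R}_*-\sum_{v:\|\tilde{\mathbf R}_v\|_2\le\rho_v}\tilde{\mathbf R}_v$.
4. **Return** the projection of $F\hat{\mathbf y}$ onto the Euclidean ball of radius $nB$.

---

### 3.3 Guarantees

**Theorem 1 (Guarantees of OFFE).** OFFE is $\epsilon$-private, uses $O(d\log B\log\log(nB)+d\log n)$ bits per user, and satisfies

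$$\mathbb E\|\hat{\mathbf S}-\mathbf S\|_2\le O\Big(1+\frac{\log(nB)}{\sqrt d}\Big)\cdot\mathrm{OPT}$$

on every dataset. In particular, it is $O(\sqrt d+\log(nB))$-adaptive.

The proof is in App. A. A node of height $j$ needs about $2^j$ bits of precision per coordinate and serves $2^j$ scales. Precision therefore costs about $d\log B$ bits at each height, and there are about $\log\log n$ heights.

**Remark on the privacy analysis.** A digit can be a constant fraction of the noise level, so a sensitivity bound would give little privacy. However, large digits are rare, and every digit after the first has mean zero. Against noise with a smooth log-density, a mean-zero perturbation costs privacy only at second order. We add two Laplace variables to obtain this smoothness.

## 4 LOWER BOUNDS

### 4.1 Setting and baselines

Without privacy, users can send their raw histograms in $O(d\log(nB))$ bits. With two rounds, the standard approach of [1, 11, 14] gives the following (proof in App. B.1).

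**Proposition 1.** There is an $\epsilon$-private, $O(\sqrt d+\log(nB))$-adaptive protocol with two SecSum rounds and $O((d+\log B)\log n)$ bits per user.

In one round, the aggregate must be able to describe every scale (proof in App. B.2).

**Theorem 2 (Cost of adaptivity).** Let $q\ge2$ and $R\ge1$ be integers with $q^{R-1}\le B$. Let $t=\lceil3\alpha/(\epsilon\sqrt d)\rceil$ and $n\ge dRqt$. Every $\alpha$-adaptive one-round protocol, private or not, has $b\ge dR(\log q-3)$.

Taking $q=64$ gives $b\ge\frac12d\log B$ once $n$ exceeds a constant times $(d+\alpha\sqrt d/\epsilon)\log B$.

### 4.2 The cost of privacy

**Theorem 3 (Cost of private adaptivity).** Let $L=\lfloor\log B\rfloor$, $P=10^4\alpha d(L+1)\log(2/\epsilon)$ and $\ell=\lceil\log P\rceil$. Suppose that $\log(1/\epsilon)\ge220\ell$ and $n\ge\epsilon^{-5}$. Every weakly $\epsilon$-private, $\alpha$-adaptive one-round protocol has

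$$b\ge\frac12\,d\log B\cdot\ln\frac{\log(1/\epsilon)}{200\ell}.$$

If the protocol is additive, then

$$b\ge d\log B\cdot\frac{\log(1/\epsilon)}{400\ell}.$$

The proof is in App. C. We outline it here, ignoring powers of $P$.

We measure a user's effect on the aggregate by its phases under suitable characters of $G$. Privacy forces these phases to have mean and variance $O(\epsilon)$. Discarding the outcomes with a phase above $2^{-s}$ then changes the mean by only $O(2^s\epsilon)$.

Accuracy implies that the truncated means span many dimensions when we keep one scale in every $s$. So the group elements with phases below $2^{-s}$ span about $d\log B/s$ dimensions. Finally, $\log|G|$ is at least the sum of these dimensions over $s\le\frac1{10}\log(1/\epsilon)$, which is a harmonic series.

**Corollary 1 (Optimal cost).** Let $\epsilon\to0$ and $n\ge\epsilon^{-5}$. Let $d$, $\log(nB)$ and $\alpha$ be bounded by fixed powers of $\log(1/\epsilon)$, with $\alpha$ at least the value in Theorem 1. The least cost of an $\epsilon$-private, $\alpha$-adaptive one-round protocol is

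$$\Theta\big(d\log B\log\log(1/\epsilon)+d\log n\big).$$

*Proof.* Theorem 1 gives the upper bound. Since $\ell=O(\log\log(1/\epsilon))$, Theorem 3 gives the first term of the lower bound. Theorem 2 with $R=1$ and $q=\lfloor n/(dt)\rfloor\ge\sqrt n$ gives the second. ∎

For example, take $B=n=\lceil\epsilon^{-5}\rceil$ and $d=\lceil\log n\rceil$. One round costs $\Theta(d\log n\log\log n)$ bits. Dropping privacy, or allowing a second round, reduces this to $O(d\log n)$.

### 4.3 Other federated protocols

**Coordinatewise protocols.** Small privacy parameters also arise when the total budget is constant. A protocol assembled from $D$ scalar protocols typically gives each a budget of order $\epsilon/\sqrt D$. If each scalar protocol is adaptive, Theorem 3 applies to it with $d=1$ and this smaller budget, subject to the theorem's conditions.

**Extension to multi-round FFE.** The MFFE protocol of [1] processes users in batches, with each user reporting once. Consider any protocol of this kind that has fixed batches and is adaptive on every dataset. Its first batch forms a one-round protocol, because the server can simulate the later batches on zero inputs. Theorems 2 and 3 thus apply to that batch, with its size in place of $n$. This argument does not cover guarantees that assume i.i.d. batches.

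## 5 CONCLUSION

The threshold round of FFE can be removed with little loss in accuracy, at a price in communication. In the regime of Corollary 1, we determined this price up to a constant and showed that additive protocols cannot attain it. For constant $\epsilon$ and enough users, a factor $\log\log(nB)$ remains between our bounds. Our results are asymptotic. We have not optimized the constants or the exponent in $n\ge\epsilon^{-5}$.

# APPENDIX

## A PROOF OF THEOREM 1

### A.1 Digits and noise

**Lemma 2.** Fix a user and a coordinate, with value $y$ and digits $z_0,\dots,z_h$. Then $|\mathbb Ez_0|\le\sigma_{v_0}/w$, and $\mathbb Ez_j=0$ for $j\ge1$. Moreover, $\Gamma=\sum_j|z_j|/\sigma_{v_j}$ satisfies $\Gamma\le1$ and $\mathbb E\Gamma^2\le1/(2w)$.

*Proof.* The means follow from unbiasedness and $|y|\le2^T$. Since $|y|\le g_{v_0}=k2^T$, we have $|z_0|/\sigma_{v_0}\le2^{-8}$ and $\mathbb Ez_0^2=|y|g_{v_0}\le\sigma_{v_0}^2/(256w)$.

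For $j\ge1$, write $v_j=(j,a)$ and $p=2^{j-1}\ge j$. Then $T\le a+2p-1$ and $g_{v_{j-1}}\le w2^{a-7p}$. The grids are nested, so $|z_j|\le g_{v_{j-1}}$. Unbiased rounding of $y$ to $g\mathbb Z$ has variance at most $|y|g$, so $\mathbb Ez_j^2\le2^{T+1}g_{v_{j-1}}$. Hence

$$\frac{|z_j|}{\sigma_{v_j}}\le2^{j-7p}\le2^{-6j},\qquad\frac{\mathbb Ez_j^2}{\sigma_{v_j}^2}\le\frac{2^{2j-5p}}w\le\frac{2^{-3j}}w.$$

Summing gives $\Gamma\le1$. Minkowski's inequality gives $w\,\mathbb E\Gamma^2\le(1/16+\sum_{j\ge1}2^{-3j/2})^2<1/2$. ∎

**Lemma 3.** Let $f$ be the mass function of a sum of two independent discrete Laplace variables of scale $s\ge1$. For every integer $t$ there is a number $\kappa_t$ with $|\kappa_t|\le1/s$ such that, for all integers $z$,

$$\Big|\ln\frac{f(t-z)}{f(t)}\Big|\le\frac{|z|}s,\qquad\Big|\ln\frac{f(t-z)}{f(t)}-\kappa_tz\Big|\le\frac{z^2}{s^2}.$$

*Proof.* Summing geometric series gives $f(t)\propto e^{-|t|/s}(|t|+\zeta)$, where $\zeta=\coth(1/s)\ge s$. Up to an additive constant, $\ln f(t)=\psi(t)-\beta|t|$, with

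$$\psi(t)=\ln(1+|t|/\zeta)-|t|/\zeta,\qquad\beta=1/s-1/\zeta\in[0,1/(3s^3)].$$

The derivative $\psi'(t)=-t/(\zeta(\zeta+|t|))$ is bounded by $1/\zeta$ and is $\zeta^{-2}$-Lipschitz. The first claim follows. With $\kappa_t=-\psi'(t)$, the error in the second claim is at most $z^2/(2s^2)+|z|/(3s^3)\le z^2/s^2$. ∎

### A.2 Privacy

The server's view is a function of the unreduced registers $(\mathbf R_v)_v$. Fix a coordinate $c$, and consider the joint law of $(Z_v[c])_v$.

Adding one user's digits multiplies the probability of a given outcome by $\mathbb Ee^\Lambda$, where $\Lambda$ is the sum of the log-ratios at $v_0,\dots,v_h$. Apply Lemma 3 in grid units at each of these nodes. By Lemma 2,

$$|\Lambda|\le\Gamma\le1,\qquad|\mathbb E\Lambda|\le1/w+\mathbb E\Gamma^2\le3/(2w).$$

Jensen's inequality and $e^\Lambda\le1+\Lambda+\Lambda^2$ now give

$$e^{-2/w}\le\mathbb Ee^\Lambda\le e^{2/w}.\tag{1}$$

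This pointwise comparison survives convolution with the other users' digits. Each coordinate is therefore pure $(4/w)$-DP under replacement of a user.

Pure $\epsilon_0$-DP implies order-$\lambda$ Rényi divergence at most $\lambda\epsilon_0^2/2$ [6]. The $D$ coordinates are independent given the data. The total divergence is thus at most $\lambda D(4/w)^2/2\le\lambda\epsilon^2/2$.

### A.3 Utility

Let $J$ be the scale of the $k$-th largest norm. Call a user *large* if her scale exceeds $J$, and *small* otherwise. There are fewer than $k$ large users. OPT is at least $k$, and at least the sum of the $k$ largest norms. Therefore

$$k2^J\le2\,\mathrm{OPT},\qquad\sum_{i\text{ large}}\|\mathbf x_i\|_2\le\mathrm{OPT}.\tag{2}$$

Call a node $(j,a)$ *high* if $a>J$, and *low* otherwise.

**High nodes.** Only large users put digits into a high node $v$. By Eq. 1, the mass function of $R_v[c]$ is at most $e^{2k/w}<2$ times that of $Z_v[c]$. Hence $\Pr[|R_v[c]|>t\sigma_v]\le8e^{-t/2}$.

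So $|R_v[c]|/\sigma_v$ is stochastically dominated by $5+\gamma_c^2+\gamma_c'^2$, independently over $c$, where $\gamma,\gamma'$ are independent standard Gaussian vectors. The function $\|\gamma\|_4$ is 1-Lipschitz and has mean at most $(3D)^{1/4}$. Gaussian concentration gives

$$\Pr\big[\|\mathbf R_v\|_2>(12\sqrt D+8t)\sigma_v\big]\le2e^{-t}.$$

Since $k\le n$, the quantities $D$, $\sigma_v$, $1/g_*$ and the number of nodes are all bounded by fixed powers of $nB$. For large $C_1$, a union bound shows that the following event has probability at least $1-1/(nB)$:

- every high node has $\tilde{\mathbf R}_v=\mathbf R_v$ and $\|\mathbf R_v\|_2\le\rho_v$;
- the total $\sum_v\mathbf R_v=\sum_i\mathbf y_i^{(h)}+\sum_v\mathbf Z_v$ equals $\tilde{\mathbf R}_*$.

On this event the high nodes cancel exactly. Whatever is subtracted for a low node has norm at most $\rho_v$, even if that register has wrapped around. Thus

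$$\Big\|\hat{\mathbf y}-\sum_{v\text{ low}}\mathbf R_v\Big\|_2\le\sum_{v\text{ low}}\rho_v.\tag{3}$$

**Low nodes.** All digits of a small user lie in low nodes, and they telescope. Let $\mathbf H_v$ be the sum of the large users' digits at $v$. Then

$$\sum_{v\text{ low}}\mathbf R_v=\sum_{i\text{ small}}\mathbf y_i^{(h)}+\sum_{v\text{ low}}(\mathbf Z_v+\mathbf H_v).$$

A large user's node of height zero is high. By Lemma 2, each coordinate of her digit in a low node $v$ has mean zero and variance at most $\sigma_v^2/w$. The noise has variance at most $4\sigma_v^2$ per coordinate. Hence $\mathbb E\|\mathbf Z_v+\mathbf H_v\|_2\le\sqrt{5D}\,\sigma_v$.

The final rounding errors of the small users have total variance at most $n\cdot2^J\cdot w2^Jn^{-8}\le w^24^J$ per coordinate. Also, $\sum_{v\text{ low}}\sigma_v\le4w2^J$. Combining these bounds with Eq. 3, the event above contributes $O((\sqrt D+\eta)k2^J)$ to the expectation of $\|\hat{\mathbf y}-\sum_{i\text{ small}}\mathbf y_i\|_2$.

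Apply $F$, account for the omitted large users, and use Eq. 2. The resulting error is $O(1+\eta/\sqrt d)\,\mathrm{OPT}$. The final projection cannot increase the error and caps it at $2nB$. So the complementary event contributes at most $2\le2\,\mathrm{OPT}$.

### A.4 Communication

There are $O(1+2^{-j}\log B)$ nodes of height $j$, each with $\log q_v=O(2^j+\log\eta)$. Since $2^h\le2\log n$, the cost per coordinate is

$$\log q_*+\sum_{j=0}^hO\big((1+2^{-j}\log B)(2^j+\log\eta)\big)=O(\log B\log\log(nB)+\log n).\qquad∎$$

## B PROOFS FOR SECTION 4.1

### B.1 Proof of Proposition 1

We may assume $(\sqrt d+\eta)/\epsilon\le n$, since otherwise the output $\mathbf 0$ suffices.

In round one, count the users at each scale, with discrete Laplace noise of scale $4/\epsilon$. Let $J$ be the largest scale whose noisy count exceeds $C_1\eta/\epsilon$, or zero if there is none. With probability at least $1-1/(nB)$, every noise value is below this threshold in magnitude. In that case $2^J\le2\max(1,\max_i\|\mathbf x_i\|_2)$. Also, each higher scale has $O(\eta/\epsilon)$ users, so their norms sum to $O(\eta/\epsilon)\max_i\|\mathbf x_i\|_2$.

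In round two, users of scale at most $J$ contribute $\mathbf y_i$ rounded to the grid $(2^J/n)\mathbb Z$, and the others contribute zero. Add discrete Laplace noise of scale $4\sqrt D\,2^J/\epsilon$ on this grid. Decoding with $F$ adds expected error $O(2^J\sqrt d/\epsilon)$.

Each round has order-$\lambda$ Rényi divergence at most $\lambda\epsilon^2/8$. Moduli of size $n^{O(1)}$ make the overflow probability at most $1/(nB)$. Projection handles the failure events as in App. A.3. ∎

### B.2 Proof of Theorem 2

For $0\le j<R$ and $c\in[d]$, reserve $qt$ users and draw $a_{j,c}$ independently and uniformly from $\{0,\dots,q-1\}$. Give $q^j\mathbf e_c$ to the first $ta_{j,c}$ of these users. Everyone else holds zero. Let $Y$ be the aggregate, and let $\mathcal C$ contain all public and private coins.

Given $(Y,\mathcal C,a_{>J})$, we can replace the messages of the users above level $J$ by their messages on input zero. Running the decoder then estimates the truncated sum $\mathbf S$ with expected error at most $\alpha q^J/\epsilon$.

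We have $a_{J,c}=\lfloor S[c]/(tq^J)\rfloor$. So the integers $N_c=a_{J,c}-\lfloor\hat S[c]/(tq^J)\rfloor$ satisfy

$$\sum_c\mathbb E|N_c|\le d+\frac{\alpha\sqrt d}{\epsilon t}\le\frac{4d}3.$$

Comparison with the mass function $2^{-|z|}/3$ gives $H(N_c)\le\log3+\mathbb E|N_c|$ in bits. Hence $H(a_J\mid Y,\mathcal C,a_{>J})\le3d$. By the chain rule, $b\ge I(a;Y\mid\mathcal C)\ge dR(\log q-3)$. ∎

## C PROOF OF THEOREM 3

Entropies in this section are in nats. We may assume $\ln|G|\le P$, since otherwise both bounds hold. We will repeatedly use $P\ge10^4$ and $\epsilon\le P^{-220}$. Set

$$n_0=\lceil\epsilon^{-2.4}\rceil,\qquad\tau=1/(\epsilon P^8).$$

The nonzero inputs that we use are the *types*

$$\mathcal T_J=\{2^T\mathbf e_c:0\le T\le J,\ c\in[d]\},\qquad 0\le J\le L.$$

Write $\mathcal T=\mathcal T_L$, and note that $|\mathcal T|+1\le P$.

### C.1 Reduction to independent increments

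Fix $\omega$, and let $Y_0$ be the aggregate on the all-zero dataset. For a type $x$, define

$$\xi_x=\mathcal A_i(x)-\mathcal A_i(\mathbf 0),$$

where $i$ is a uniformly random user and the two messages use fresh, independent coins. For an additive protocol, take instead the constant $\xi_x=\mathrm{enc}(x)-\mathrm{enc}(\mathbf 0)$.

For $r\in\mathbb Z_{\ge0}^{\mathcal T}$, we compare two laws on $G$:

- $\mathsf R_r$ is the law of the real aggregate when $r_x$ users hold each type $x$. These users are distinct and chosen uniformly, and all others hold zero.
- $\mathsf M_r$ is the law of $Y_0$ plus $r_x$ independent copies of each $\xi_x$.

**Lemma 4.** If $m=\|r\|_1\le2Pn_0$, then $\mathrm{TV}(\mathsf R_r,\mathsf M_r)\le P^{-40}$.

*Proof.* The laws coincide if $m=0$ or the protocol is additive. Otherwise, the $m$ indices used in $\mathsf M_r$ are distinct except with probability $m^2/n$. Condition on distinct indices, forming a set $A$.

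Write $Y_0=\sum_iU_i$, where $U_i=\mathcal A_i(\mathbf 0)$. The real aggregate is obtained from $Y_0$ by subtracting the messages $U_A$ and adding the new messages. The model subtracts an independent copy of $U_A$ instead. By Pinsker's inequality, the distance is at most $\sqrt{I(Y_0;U_A)/2}$.

The $U_i$ are independent. So for any $\lfloor n/m\rfloor$ disjoint sets, these mutual informations sum to at most $\ln|G|\le P$. Their average over $A$ is therefore at most $2mP/n$. The total distance is at most

$$m^2/n+\sqrt{mP/n}\le16P^2\epsilon^{0.2}+2P\epsilon^{1.3}\le P^{-40}.\qquad∎$$

Let $\mu_J=\mathsf M_r$ for the vector $r$ that equals $n_0$ on $\mathcal T_J$ and zero elsewhere. Let $W_x$ be the sum of $N$ independent copies of $\xi_x$, where $N$ is geometric on $\{0,1,\dots\}$ with mean $\tau$. We write $\mu*W$ for the convolution of $\mu$ with the law of $W$.

We now choose $\omega$ using two bounds.

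- Changing $N$ users changes the view by at most $N\epsilon$ in TV. By Lemma 4, for all $J$ and all $x\in\mathcal T$,
$$\mathbb E_\omega\mathrm{TV}(\mu_J,\mu_J*W_x)\le\tau\epsilon+2P^{-40}+\Pr[N>n_0]\le2P^{-8}.$$
- Let $e_J$ be the expected error of the real protocol, given $\omega$, when $r$ is uniform in $\mathcal B_J=\{n_0,\dots,2n_0-1\}^{\mathcal T_J}$. Adaptivity gives $\mathbb E_\omega\sum_J\epsilon e_J/2^J\le P$.

There are at most $P^2$ pairs $(J,x)$. By Markov's inequality, some $\omega$ satisfies

$$\mathrm{TV}(\mu_J,\mu_J*W_x)\le6P^{-6},\qquad e_J\le3P2^J/\epsilon\qquad\text{for all }J\text{ and }x\in\mathcal T.\tag{4}$$

Fix this $\omega$ for the rest of the proof.

### C.2 Privacy yields good characters

For a character $\chi$ of $G$ and a random element $W$, write $\widehat W(\chi)=\mathbb E\chi(W)$. For a law $\mu$ on $G$, define

$$\nu(\chi)=\frac1{|G|}\Big|\sum_{u\in G}\sqrt{\mu(u)}\,\chi(u)\Big|^2.$$

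By Parseval's identity, $\nu$ is a probability distribution on characters. If $\phi_u$ denotes the translate of $\sqrt\mu$ by $u$, then

$$\|\phi_u-\phi_{u'}\|_2^2=\mathbb E_{\chi\sim\nu}|\chi(u)-\chi(u')|^2.\tag{5}$$

**Lemma 5.** Let $Y\sim\mu$ be independent of an arbitrarily coupled pair $(W,W')$. Then

(a) $\mathbb E_\nu(1-|\widehat W(\chi)|^2)\le I(W;Y+W)=H(Y+W)-H(Y)$;

(b) $\mathrm{TV}(\mu*W,\mu*W')^2\le2\,\mathbb E_\nu\big(1-\mathrm{Re}\,\mathbb E\chi(W'-W)\big)$.

*Proof.* We use the standard inequalities $\mathrm{TV}(p,q)^2\le\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$.

For (a), the mutual information is at least $\mathbb E\|\phi_W-\sqrt{\mu*W}\|_2^2$. This is at least the variance of the random vector $\phi_W$, which equals the left side by Eq. 5.

For (b), convexity of TV and Jensen's inequality bound the left side by $\mathbb E\|\phi_W-\phi_{W'}\|_2^2$. Now apply Eq. 5. ∎

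Let $\nu_J$ correspond to $\mu_J$. Call $\chi$ *$J$-good* if

$$|1-\widehat\xi_x(\chi)|\le1/\tau\quad\text{for all }x\in\mathcal T,\tag{6}$$

$$1-|\widehat\xi_x(\chi)|^2\le P^3\epsilon^{2.4}\quad\text{for all }x\in\mathcal T_J.\tag{7}$$

**Lemma 6.** The $J$-good characters have $\nu_J$-mass at least $0.99$.

*Proof.* Put $z=\tau(1-\widehat\xi_x(\chi))$. Then $\widehat W_x(\chi)=1/(1+z)$ and $\mathrm{Re}\,z\ge0$. If Eq. 6 fails for $x$, then $|z|>1$, and so $1-|\widehat W_x(\chi)|^2\ge1/2$.

By Fano's inequality, two laws on $G$ at TV distance $t$ have entropies differing by at most $t\ln|G|+2\sqrt t$. Eq. 4 and Lemma 5(a) therefore bound the mass of this failure by $11P^{-3}$.

Next let $x\in\mathcal T_J$ and $Y\sim\mu_J$. The sum $Y+\xi_x$ contains $n_0+1$ independent copies of $\xi_x$. Their mutual informations with the sum are equal and total at most $\ln|G|$. Thus $I(\xi_x;Y+\xi_x)\le P/n_0$. By Lemma 5(a) and Markov's inequality, Eq. 7 fails for $x$ with mass at most $P^{-2}$.

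A union bound over the types finishes the proof. ∎

For a good $\chi$, let $\varphi_x(\chi)$ be the principal argument of $\widehat\xi_x(\chi)$. By Eq. 6, $|\varphi_x(\chi)|\le2/\tau$.

### C.3 Accuracy yields linear readouts

**Lemma 7.** Let $a\in\mathbb Z^{\mathcal T_J}$ satisfy $\|a\|_1\le\epsilon^{-1.3}$ and $\|\sum_xa_xx\|_2\ge P^22^J/\epsilon$. Then some $J$-good $\chi$ has $|\sum_xa_x\varphi_x(\chi)|>1/2$.

*Proof.* By Eq. 4, at most a quarter of the vectors $r\in\mathcal B_J$ have expected error above $12P2^J/\epsilon$. Also, $r+a$ leaves $\mathcal B_J$ for at most a fraction $\|a\|_1/n_0\le1/4$ of them. So for some $r$, both $r$ and $r+a$ lie in $\mathcal B_J$ and have expected error at most $12P2^J/\epsilon$.

The two true sums are at least $P^22^J/\epsilon$ apart. In each case the estimate is closer to the correct one with probability at least $1-24/P$. Together with Lemma 4, this gives $\mathrm{TV}(\mathsf M_r,\mathsf M_{r+a})\ge0.9$.

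Both laws are $\mu_J$ convolved with further increments. Couple the increments that they have in common. Their difference $W$ then has

$$\widehat W(\chi)=\prod_x|\widehat\xi_x(\chi)|^{|a_x|}\cdot\exp\Big(\mathrm i\sum_xa_x\varphi_x(\chi)\Big)$$

for $J$-good $\chi$. By Eq. 7, its modulus is at least $1-\|a\|_1P^3\epsilon^{2.4}\ge0.99$.

If the lemma failed, every $J$-good $\chi$ would have $\mathrm{Re}\,\widehat W(\chi)\ge0.99\cos(1/2)>0.85$. Lemmas 5(b) and 6 would then give $0.81\le2(0.15)+4(0.01)$, which is false. ∎

**Lemma 8.** For every $J$ and $c\in[d]$ there are real weights $\beta_{J,c}(\chi)$, supported on at most $P$ characters that are all $J$-good, such that $\|\beta_{J,c}\|_1\le8P^2/\epsilon$ and

$$\Big|\sum_\chi\beta_{J,c}(\chi)\varphi_x(\chi)-\frac{x[c]}{2^J}\Big|\le\epsilon^{0.2}\qquad\text{for all }x\in\mathcal T_J.$$

*Proof.* Work in $\mathbb R^{\mathcal T_J}$, and put $f_x=x[c]/2^J$. Let $\mathcal K$ be the convex hull of the vectors $\pm\varphi(\chi)$ over $J$-good $\chi$. We claim that

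$$f\in(8P^2/\epsilon)\mathcal K+[-\epsilon^{0.2},\epsilon^{0.2}]^{\mathcal T_J}.$$

If not, separation gives a real vector $u$ with

$$\langle u,f\rangle>(8P^2/\epsilon)\max_\chi|\langle u,\varphi(\chi)\rangle|+\epsilon^{0.2}\|u\|_1.$$

Normalize so that $\langle u,f\rangle=2P^2/\epsilon$. Then $\max_\chi|\langle u,\varphi(\chi)\rangle|<1/4$ and $\|u\|_1<2P^2\epsilon^{-1.2}$.

Round $u$ to an integer vector $a$ with $\|a-u\|_1\le P$. Then $\langle a,f\rangle\ge P^2/\epsilon$ and $\|a\|_1\le\epsilon^{-1.3}$. Moreover, $|\langle a,\varphi(\chi)\rangle|\le1/4+2P/\tau\le1/2$ for all $J$-good $\chi$. This contradicts Lemma 7 and proves the claim.

Carathéodory's theorem reduces the support to at most $|\mathcal T_J|+1\le P$ characters. ∎

### C.4 Short phase vectors span many dimensions

Let $X$ be the union of all the supports in Lemma 8, so that $|X|\le P^2$. For $u\in G$, let $\theta(u)\in(-\pi,\pi]^X$ list the arguments of $\chi(u)$ for $\chi\in X$. Define

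$$V_s=\mathrm{span}_{\mathbb R}\{\theta(u):u\in G,\ \|\theta(u)\|_\infty\le2^{-s}\}.$$

Put $s_0=3\ell$ and $s_1=\lfloor\frac1{10}\log(1/\epsilon)\rfloor$.

**Lemma 9.** For integers $s_0\le s\le s_1$, we have $\dim V_s\ge d(L+1)/(2\Delta)$, where $\Delta=s+17\ell$. For additive protocols the same holds with $\Delta=17\ell$.

*Proof.* **Truncated means.** Fix $x\in\mathcal T$ and $\chi\in X$, and abbreviate $\theta_\chi=\theta(\xi_x)[\chi]$. On $[-\pi,\pi]$ we have $t^2\le5(1-\cos t)$ and $|t-\sin t|\le\pi t^2/6$. Every character in $X$ satisfies Eq. 6, so

$$\mathbb E\theta_\chi^2\le5/\tau,\qquad|\mathbb E\theta_\chi|\le4/\tau.$$

Let $E_x$ be the event that $\|\theta(\xi_x)\|_\infty\le2^{-s}$. By Markov's inequality and a union bound,

$$\Pr[E_x^c]\le5P^24^s/\tau\le5P^{10}\epsilon^{0.8}\le1/2.$$

The conditional mean $\bar\theta_x=\mathbb E[\theta(\xi_x)\mid E_x]$ lies in $V_s$. By Cauchy–Schwarz,

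$$|\bar\theta_x[\chi]|\le2\Big(|\mathbb E\theta_\chi|+\sqrt{\mathbb E\theta_\chi^2\cdot\Pr[E_x^c]}\Big)\le\frac{8+10P2^s}\tau\le P^{10}2^s\epsilon.\tag{8}$$

Suppose in addition that $\chi$ is $J$-good and $x\in\mathcal T_J$. By Eq. 7,

$$\mathbb E\big(1-\cos(\theta_\chi-\varphi_x(\chi))\big)=1-|\widehat\xi_x(\chi)|\le P^3\epsilon^{2.4}.$$

On $E_x$, the difference of the two angles lies in $[-\pi,\pi]$. Therefore

$$|\bar\theta_x[\chi]-\varphi_x(\chi)|\le\sqrt{10P^3\epsilon^{2.4}}\le P^2\epsilon^{1.2}.\tag{9}$$

**A nearly triangular matrix.** Let $J$ and $T$ range over the multiples of $\Delta$ in $[0,L]$. Define

$$M_{(J,c),(T,c')}=\sum_\chi\beta_{J,c}(\chi)\,\bar\theta_{2^T\mathbf e_{c'}}[\chi].$$

This square matrix has size $p=d(\lfloor L/\Delta\rfloor+1)$, with $d(L+1)/\Delta\le p\le P$. Its columns are images of vectors of $V_s$ under one linear map, so its rank is at most $\dim V_s$.

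By Lemma 8 and Eq. 8, every entry has magnitude at most $P^{13}2^s$. By Lemma 8 and Eq. 9, an entry with $T\le J$ is within $P^5\epsilon^{0.2}$ of $2^{T-J}\mathbb 1[c=c']$.

Let $M_0$ agree with $M$ on the blocks with $T>J$, equal the identity on the blocks with $T=J$, and vanish on the blocks with $T<J$. Then $\det M_0=1$. Using $\epsilon^{0.1}\le\min(P^{-22},2^{-s})$, we get

$$\|M_0\|_{\rm op}\le P^{14}2^s,\qquad\|M-M_0\|_{\rm op}\le P2^{-\Delta}+P^6\epsilon^{0.2}\le2P^{-16}2^{-s}.$$

If $M$ had rank at most $p/2$, then at least $\lceil p/2\rceil$ singular values of $M_0$ would be at most $\|M-M_0\|_{\rm op}$. This would give

$$1=|\det M_0|\le(2P^{-16}2^{-s})^{\lceil p/2\rceil}(P^{14}2^s)^{\lfloor p/2\rfloor}<1.$$

Hence $\dim V_s>p/2$.

**Additive protocols.** Here $\xi_x$ is constant and $\|\theta(\xi_x)\|_\infty\le2/\tau\le2^{-s}$. So $E_x$ is certain, and Eq. 8 holds without the factor $2^s$. The matrix argument then applies with $2^s$ replaced by 1 and $\Delta=17\ell$. ∎

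### C.5 Counting group elements

The spaces $V_{s_1}\subseteq\dots\subseteq V_{s_0}$ are nested. Extending bases one space at a time, we obtain elements $u_l\in G$ and integers $s(l)\in[s_0,s_1]$ with three properties:

- the vectors $\theta(u_l)$ are linearly independent, so there are at most $|X|$ of them;
- $\|\theta(u_l)\|_\infty\le2^{-s(l)}$;
- for each $s\in[s_0,s_1]$, exactly $\dim V_s$ indices have $s(l)\ge s$.

We claim that the sums $\sum_lc_lu_l$, with integers $0\le c_l<2^{s(l)-s_0+1}$, are distinct. For two different coefficient vectors, $v=\sum_l(c_l-c'_l)\theta(u_l)$ is nonzero. It also satisfies $\|v\|_\infty\le|X|2^{1-s_0}<2\pi$. So some $\chi\in X$ takes the value $e^{\mathrm iv[\chi]}\ne1$ on the difference of the two sums, proving the claim. Consequently,

$$b\ge\sum_l(s(l)-s_0+1)=\sum_{s=s_0}^{s_1}\dim V_s.$$

By Lemma 9,

$$b\ge\frac{d(L+1)}2\sum_{s=3\ell}^{s_1}\frac1{s+17\ell}\ge\frac{d\log B}2\ln\frac{\log(1/\epsilon)}{200\ell}.$$

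For additive protocols, Lemma 9 and $\log(1/\epsilon)\ge220\ell$ give

$$b\ge\frac{d(L+1)}{34\ell}\Big(\frac{\log(1/\epsilon)}{10}-3\ell\Big)\ge d\log B\cdot\frac{\log(1/\epsilon)}{400\ell}.\qquad∎$$
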